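# Work Conservation in M/G/N Networks: Universal Bound, Synthesis and Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** On one channel, every work-conserving policy leaves the same mean unfinished work. On $N$ channels with unequal packet sizes this law fails, and we determine by how much it can fail. For Poisson arrivals of rate $\lambda$, load $\rho<N$ and any size distribution with finite second moment, we prove that every work-conserving policy keeps the mean work at or below $\Lambda(N,\rho)\,\lambda E[S^2]/2$. The factor $\Lambda$ is explicit, and for $N=1$ the bound is the Pollaczek–Khinchine formula. The proof shows that one processor-sharing system dominates all such policies on every sample path. In the second part, we prove that $\Lambda$ is asymptotically the worst case over size distributions and policies as $N\to\infty$, uniformly over $\rho\le N-1$. With $\beta\sqrt N$ spare channels, the worst-case factor tends to $1/\Phi(\alpha)$, where $\Phi$ is the standard normal distribution function and $\alpha$ is the point at which its hazard rate equals $\beta$.

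**Index Terms:** Multi-Channel Networks, Conservation Law, Priority Queues, M/G/N, Achievable Region, Halfin–Whitt Regime.

## I. Introduction

A cognitive radio network makes traffic classes with different rights and different packet sizes compete for $N$ channels. Its designer needs to know which delay requirements can be met before committing to a scheduling rule. On a single channel the answer rests on Kleinrock's conservation law [2]. If $\rho=\lambda E[S]$ and $V=\lambda E[S^2]/2$, then every work-conserving policy has mean work $V/(1-\rho)$. For exponential classes with loads $\rho_i$, rates $\mu_i$ and mean total delays $D_i$, the mean work is $\sum_i\rho_iD_i$ and $V=\sum_i\rho_i/\mu_i$.

Tadayon and Aïssa [1] pointed to the lack of such a law for $N$ channels with unequal service rates. For two exponential classes under preemptive priority, they conjectured

$$\rho_1D_1+\rho_2D_2=\Big(1+\frac{C(N,\rho)}{N-\rho}\Big)V, \tag{1}$$

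where $C$ is the Erlang delay probability. This identity is not exact (Remark 1). Its form, however, raises a more basic question. Is the mean work controlled by $V$ times a function of $N$ and $\rho$ alone, whatever the sizes and the policy? If so, what is that function?

Let $K(N,\rho)$ be the supremum of the ratio of mean work to $V$. It is taken over all Poisson inputs of load $\rho$ with $V<\infty$ and all work-conserving policies. Our first contribution (Theorem 1) is an explicit bound $K\le\Lambda$ for every $N$ and every $\rho<N$, with equality at $N=1$.

Our second contribution (Theorem 2) is that $K/\Lambda\to1$ as $N\to\infty$, uniformly over $0<\rho\le N-1$. In this range, with $\beta_N=(N-\rho)/\sqrt N$,

$$K\sim\Lambda\sim\begin{cases}1, & \beta_N\to\infty,\\[2pt] 1/\Phi(\alpha), & \beta_N\to\beta\in(0,\infty),\\[2pt] \sqrt{2\log(1/\beta_N)}\,/\,\beta_N, & \beta_N\to0.\end{cases} \tag{2}$$

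Here $\alpha$ is the unique solution of $E[\zeta\mid\zeta>\alpha]=\beta$, and $\zeta$ is a standard normal variable with distribution function $\Phi$.

Since $V$ is also the mean work with infinitely many channels, (2) makes the square-root provisioning rule universal. With $2\sqrt N$ spare channels and $N$ large, no size distribution and no work-conserving policy can raise the mean work more than about $6.2\%$ above $V$, and this figure cannot be lowered. With one spare channel, the worst-case factor is asymptotic to $\sqrt{N\log N}$.

The inputs that approach the bound include two classes of deterministic size. We do not claim that $\Lambda$ is sharp within exponential classes, or for $N-1<\rho<N$.

Section II reviews earlier work. Section III develops the model and the sample-path comparison. Section IV proves the conservation inequality and applies it to synthesis. Section V constructs the worst-case strategy, Section VI proves (2), and Section VII concludes.

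## II. Literature Review

Coffman and Mitrani [3] turned the law of [2] into a description of all achievable delay vectors on one server. Federgruen and Groenevelt [4] and Shanthikumar and Yao [5] developed this polymatroid theory. Its multi-server instances require a common service distribution.

For unequal rates, Glazebrook and Niño-Mora [6] obtained approximate conservation laws by comparing the multiclass M/M/N queue with one fast server. Sample-path comparisons [7] and work decomposition laws [8], [9] carry this approach to general sizes. Their error terms measure the work present while a server is idle. Bounding this term through the work in service gives the distribution-free factor $N/(N-\rho)$. That factor has order $\sqrt N$ in the regime of Halfin and Whitt [10], where (2) is a constant. Hong and Wang [11] bound the waiting work under general work-conserving policies, for exponential classes whose rates stay fixed as the system grows.

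For first-come first-served queues, moment bounds go back to Brumelle [12]. Bounds uniform in $N$ are due to Li and Goldberg [13] and Hong [14]. They concern that one policy, for which they control the queue length itself, and they assume more than a second moment. Gupta, Harchol-Balter, Dai and Zwart [15] showed that two moments do not determine the M/G/N delay. We borrow their device of rare and very large packets in Lemma 2.

Processor sharing with permanent customers and the quadratic drift argument are classical. The number $1-\Phi(\alpha)$ in (2) is known in risk analysis as a buffered probability [16]. To our knowledge, the comparison in Lemma 1, the resulting bound and the strategy of Section V-B are new.

## III. Model Development

### A. Policies and Work

Packets arrive at an initially empty system as a Poisson process of rate $\lambda$. Packet $j$ arrives at time $t_j$ and needs $S_j>0$ units of channel time. The sizes are i.i.d. with $E[S^2]<\infty$, and $\rho<N$. Several Poisson classes correspond to a mixture distribution for $S$.

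A policy measurably assigns a rate $z_j(t)\in[0,1]$ to each packet present. Preempted service is resumed, and fractional rates represent time sharing. Let $r_j(t)$ be the remaining size of packet $j$ and $X(t)$ the number of packets present. Put $U=\sum_jr_j$ and $Z=\sum_jz_j$.

The policy is *work-conserving* if $Z=\min(X,N)$. Nothing else is required: it may randomize, know the sizes, or see the future. Define

$$\bar U=\limsup_{T\to\infty}\frac1T\int_0^TE[U(t)]\,dt,\qquad K(N,\rho)=\sup\frac{\bar U}{V}.$$

Suppose that the classes are exponential and the policy sees neither remaining sizes nor the future. Then each class-$i$ packet present has mean remaining size $1/\mu_i$. Whenever the long-run mean delays exist, Little's law therefore gives $\bar U=\sum_i\rho_iD_i$.

Feed the same packets to infinitely many channels. There, packet $j$ has remaining size $r_j^\infty(t)=(S_j-t+t_j)^+$ for $t\ge t_j$. Let $Y$ and $U_\infty$ be the packet count and the work of that system. Then $Y(t)$ is Poisson with mean increasing to $\rho$, and $E[U_\infty(t)]$ increases to $V$.

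Since rates never exceed one, $r_j\ge r_j^\infty$ and $X\ge Y$. The *excess work*

$$G(t)=U(t)-U_\infty(t)=\sum_{t_j\le t}\big(r_j(t)-r_j^\infty(t)\big) \tag{3}$$

is absolutely continuous, with $G'=Y-Z$ almost everywhere.

### B. Reference System

Fix $b>0$ and put

$$c_b(y)=\min\{N,\ \max(y,1)+b\}.$$

Under a work-conserving policy, every packet $j$ present satisfies

$$Z+b\,z_j\ge c_b(Y). \tag{4}$$

Indeed, if $X\ge N$ then $Z=N$. Otherwise $z_j=1$ and $Z=X\ge\max(Y,1)$.

The *reference system*, marked by a star, turns (4) into an equality. It serves all its packets at the common rate

$$z^*=\frac{c_b(Y)}{X^*+b},\qquad\text{so that}\qquad Z^*+b\,z^*=c_b(Y). \tag{5}$$

This is processor sharing with capacity $c_b(Y)$ and $b$ permanent dummy packets. We use (5) to define $z^*$ also when $X^*=0$. Thus $r_j^*(t)=\big(S_j-\int_{t_j}^tz^*\big)^+$ for all $t\ge t_j$.

The rate changes only at arrivals, departures and jumps of $Y$, so the system is well defined. By induction over these epochs, no packet is served faster than one. Indeed, as long as this has held we have $X^*\ge Y$, and hence $z^*\le1$ whenever $X^*\ge1$.

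**Lemma 1.** *Let $J\subseteq J^*$ be two sets of packets, each with finitely many arrivals in bounded time. Serve $J$ by any schedule with rates in $[0,1]$ that satisfies (4), and serve $J^*$ by its reference system. Then $G(t)\le G^*(t)$ for all $t$.*

*Proof.* Let $Y\le Y^*$ be the infinite-channel counts of $J$ and $J^*$. The function $h(y)=c_b(y)-y$ is nonincreasing. By (4), $bz_j\ge h(Y)+G'$. So a packet $j\in J$ that is present at time $t$ satisfies

$$b\int_{t_j}^tz_j\ \ge\ \int_{t_j}^th(Y)+G(t)-G(t_j). \tag{6}$$

By (5),

$$b\int_{t_j}^tz^*\ =\ \int_{t_j}^th(Y^*)+G^*(t)-G^*(t_j). \tag{7}$$

Suppose that $G(t_j)\le G^*(t_j)$ for all $j\in J$ with $t_j<t$, but $G(t)>G^*(t)$. Then (6) and (7) give $r_j(t)\le r_j^*(t)$ for each such packet still present. The same inequality is trivial for packets that have left, and for those arriving at $t$.

All terms of (3) are nonnegative, so summing gives $G(t)\le G^*(t)$. This is a contradiction. Apply the argument first to the successive arrival epochs of $J$, and then to any $t$. ∎

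The lemma has two consequences.

- With $J=J^*$, every work-conserving policy has $U(t)\le U^*(t)$ on every sample path.
- The reference system itself satisfies (4). Hence adding packets to the input cannot decrease $G^*(t)$.

An arbitrary policy need not be monotone in its input, but it is dominated by a system that is.

## IV. Network Synthesis

### A. Conservation Inequality

Let $\Pi$ be Poisson with mean $\rho$, and define

$$\Lambda(N,\rho)=1+\inf_b\frac{E[(\Pi+b+1-N)^+]}{E[c_b(\Pi)]-\rho}. \tag{8}$$

The infimum is over those $b>0$ for which the denominator is positive, such as $b=N$.

**Theorem 1.** *For Poisson arrivals with $\rho<N$ and $E[S^2]<\infty$, every work-conserving policy satisfies $E[U(t)]\le\Lambda(N,\rho)V$ for all $t$. Moreover,*

$$\max\Big\{1,\frac1{N-\rho}\Big\}\,V\ \le\ \bar U\ \le\ \Lambda(N,\rho)\,V. \tag{9}$$

We use two facts about a Poisson process $\omega$ with intensity measure $\nu$ [17, Thms. 4.1 and 20.4].

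- *Mecke's formula:* $E\sum_{x\in\omega}f(x,\omega)=\int E[f(x,\omega\cup\{x\})]\,\nu(dx)$ for $f\ge0$.
- *The Harris–FKG inequality:* two square-integrable functionals of $\omega$ that do not decrease when points are added have nonnegative covariance.

*Proof.* The work $U$ is at least $U_\infty$. It is also at least the work of a single server of speed $N$, whose mean tends to $V/(N-\rho)$. This gives the standard lower bound.

For the upper bound, fix an admissible $b$ and write $c(t)=c_b(Y(t))$. Consider

$$\Psi=\tfrac12(U^*)^2+\tfrac b2\sum_j(r_j^*)^2 .$$

Between arrivals, (5) gives $\Psi'=-(Z^*+bz^*)U^*=-cU^*$. An arrival of size $S$ at time $t$ raises $\Psi$ by $U^*(t-)S+(1+b)S^2/2$. The reference system depends only on past arrivals, and $E[\Psi(T)]\ge0$. Taking expectations therefore yields

$$\frac1T\int_0^TE\big[(c(t)-\rho)\,U^*(t)\big]\,dt\le(1+b)V. \tag{10}$$

Split $U^*=U_\infty+G^*$. A packet that contributes to $U_\infty(t)$ adds one to $Y(t)$. So Mecke's formula gives

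$$E[(c(t)-\rho)U_\infty(t)]=E[U_\infty(t)]\,\big(E[c_b(Y(t)+1)]-\rho\big).$$

Since $c_b(y+1)=y+b+1-(y+b+1-N)^+$, this converges as $t\to\infty$ to

$$V\big(1+b-E[(\Pi+b+1-N)^+]\big). \tag{11}$$

Both $c(t)$ and, by Lemma 1, $G^*(t)$ are nondecreasing functionals of the marked arrival process. The first is bounded. The second is at most the total work that has arrived by time $t$, which is square-integrable. By Harris–FKG,

$$E[(c(t)-\rho)G^*(t)]\ge(E[c(t)]-\rho)\,E[G^*(t)]. \tag{12}$$

Deleting the arrivals in $(0,u]$ and applying Lemma 1 shows that $E[G^*(t)]\le E[G^*(t+u)]$. Hence $E[G^*(t)]$ increases to a limit $g\le\infty$. Insert (11) and (12) in (10) and let $T\to\infty$. We obtain

$$(E[c_b(\Pi)]-\rho)\,g\le V\,E[(\Pi+b+1-N)^+].$$

Finally, $E[U(t)]\le E[U^*(t)]\le V+g$. Taking the infimum over $b$ completes the proof. ∎

For $N=1$ we have $c_b=1$, and letting $b\downarrow0$ gives $\Lambda=1/(1-\rho)$. The two sides of (9) then coincide, and we recover Kleinrock's law.

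In the light-traffic setting of [1], where $N=10$ and $\rho=4.6$, the choice $b=1$ gives $\Lambda<1.08$. There the mean work is determined to within $8\%$ for all size distributions and all work-conserving policies.

### B. Achievable Region

Consider finitely many exponential classes, under policies that see neither remaining sizes nor the future. For a nonempty set $A$ of classes, let $\rho_A=\sum_{i\in A}\rho_i$ and $V_A=\sum_{i\in A}\rho_i/\mu_i$. As in [1] and [3], a *mixed strategy* is a mixture of static preemptive priority orders.

**Corollary 1.** *In this setting, with $\rho<N$, the requirements $D_i\le\tau_i$ are met by a mixed strategy if*

$$\sum_{i\in A}\rho_i\tau_i\ge\Lambda(N,\rho_A)\,V_A\quad\text{for all }A.$$

*They cannot be met if $\sum_{i\in A}\rho_i\tau_i<\max\{1,(N-\rho_A)^{-1}\}V_A$ for some $A$.*

*Proof.* The lower bound in (9) did not use work conservation, so it applies to the packets of $A$ alone. This proves the second claim.

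For the first, put $u=(\rho_i\tau_i)_i$, and let $u^\pi=(\rho_iD_i^\pi)_i$ for each priority order $\pi$. Suppose that no convex combination of the $u^\pi$ lies below $u$. By separation, there is $w\ge0$ with $w\cdot u<w\cdot u^\pi$ for all $\pi$.

Let $\pi$ rank the classes by decreasing $w_i$. Its top $k$ classes form a work-conserving system of their own. By Theorem 1, the sum of $u_i^\pi$ over these classes is at most the sum of $u_i$, for every $k$. Summation by parts gives $w\cdot u^\pi\le w\cdot u$, a contradiction. ∎

## V. Worst-Case Strategy

### A. Reduction to Channel Availability

A large packet of lowest priority advances only while the other traffic leaves a channel free. To make the mean work large, it is therefore enough to make free channels rare.

**Lemma 2.** *Let $0<\theta<\rho<N$ and $q>0$. Suppose that some input of load $\rho-\theta$ with finite second moment, under some work-conserving policy, satisfies*

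$$\limsup_{T\to\infty}\frac1T\int_0^TP(X(t)<N)\,dt\le q. \tag{13}$$

*Then $K(N,\rho)\ge1/q$.*

*Proof.* Add an independent class with arrival rate $\theta/M$ and exponential sizes of mean $M$. Give it the lowest preemptive priority, so that the original packets are unaffected.

Let $p(t)=P(X(t)<N)$, where $X$ counts the original packets. A new packet that arrived at time $t-u$ has received at most $\int_{t-u}^t1\{X<N\}$ units of service by time $t$. By independence and Jensen's inequality,

$$E[U(t)]\ge\theta\int_0^t\exp\Big(-\frac1M\int_{t-u}^tp\Big)\,du .$$

Average over $t$, and apply Jensen's inequality again together with Fatou's lemma. This gives $\bar U\ge\theta\int_0^\infty e^{-qu/M}du=\theta M/q$. The new class adds $\theta M$ to $V$. Now let $M\to\infty$. ∎

**Remark 1.** Start from the M/M/N queue and let $\theta\downarrow0$. Two exponential priority classes then already give $K\ge1/(1-C)$.

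For $N\ge2$, the mean number $N-\rho$ of idle channels in the M/M/N queue exceeds the probability $1-C$ that some channel is idle. Hence $1/(1-C)>1+C/(N-\rho)$, and (1) is not an identity.

For fixed $N$ and $\rho\to0$, this lower bound and the choice $b\downarrow0$ in (8) also give $K-1\sim\Lambda-1\sim\rho^N/N!$.

### B. Description of the Strategy

The average unused capacity is fixed by the load. Free channels are therefore rarest when this capacity is concentrated in the deepest lulls of the traffic. We would like to fill the shallow lulls with backlog and to keep the backlog intact through the deep ones.

A work-conserving policy cannot withhold a packet during a lull. It can, however, finish its overdue packets quickly while pausing recent ones. This moves the backlog into packets that would have been present anyway. The strategy below repeats this transfer throughout each deep lull.

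Let $N$ be large, let $\ell=\lceil\log N\rceil$, and set

$$L=\ell^4,\quad\eta=\ell^{-2},\quad\varepsilon=\ell^{-3},\quad m=\frac{\varepsilon N}{L},\quad\Delta=\ell\sqrt N,\quad\delta=\frac{\sqrt N}{\ell}.$$

Thus $\eta\Delta=\delta$ and $\Delta\ll\varepsilon m\ll\eta m$. The strategy has two further parameters: the spare capacity $\sigma$ and a threshold $a$.

*Input.* Short packets have size $1$ and arrive at rate $N/L$. Long packets have size $L$ and arrive at rate $(N-\sigma-N/L)/L$. The load is $N-\sigma$.

For an integer $k\ge1$, *batch* $k$ consists of the short packets that arrive in $(k-\varepsilon,k]$. A batch packet is *fresh* during the first unit of time after its arrival, and *late* afterwards. It cannot leave while it is fresh. Let $F(t)$ be the number of fresh packets, so that batch $k$ has $F(k)$ packets.

All other packets are *ordinary*. Let $H(t)$ be their number in the infinite-channel system. For $t\ge L$, the variables $F(t)$ and $H(t)$ are Poisson with means $m$ and $N-m-\sigma$. Put

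$$n(t)=N-H(t),\qquad s_k=n(k)-m .$$

The variable $s_k$ measures the depth of the lull at time $k$. We write $s$ for a variable with the common law of the $s_k$, $k\ge L$. Its mean is $\sigma$.

*Policy.* There are three preemptive priority levels.

1. Level 1 holds the ordinary packets. An ordinary packet that finds $N$ packets at this level is *demoted* on arrival.
2. Level 2 holds the batch packets. A batch packet is demoted if its remaining size exceeds $3\eta$ at the moment it becomes late.
3. Level 3 holds the demoted packets, which use whatever channels are left.

From now on, "late" refers only to packets at level 2. Let $B_k$ be their total remaining size at time $k$. Call the interval from $k$ to $k+1$ *cycle* $k$. The order within level 2 is as follows.

- If $s_k\ge a$ and $B_k\le\eta m$, the cycle is a *hold* cycle. The packets that were late at time $k$ come first, then the fresh packets, then the other late packets.
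- Otherwise it is a *fill* cycle. Fresh packets come before late packets.

Each group shares the channels available to it equally, up to rate one per packet. This policy is work-conserving and uses no knowledge of the future.

### C. Analysis of One Cycle

Fix a constant $\kappa\ge1$, and assume throughout that

$$1\le\sigma\le\kappa\sqrt N,\qquad a\ge\sqrt N/\kappa. \tag{14}$$

Call a quantity *negligible* if it is $O(N^{-p})$ for every fixed $p$, uniformly in the cycle index. Call cycle $k\ge2L$ *good* if

$$|n(t)-m|\le\Delta\ \text{ on }[k-L,k+1],$$

$$|n(t)-n(k)|\le\delta\ \text{ and }\ |F(t)-m|\le\delta\ \text{ on }[k,k+1].$$

A cycle fails to be good with negligible probability. To see this, consider a unit interval after time $L$. On it, the increment of $H$ or of $F$ is the difference of two Poisson counting processes. These have the same mean function, of total mass at most $2N/L$. Since $\delta^2L/N=\ell^2$, the exponential maximal inequality bounds the probability of a deviation of $\delta/4$ by $e^{-\Omega(\ell^2)}$.

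At integer times, Chernoff's bound gives the same estimate for the events $|F-m|>\delta/2$ and $|n-m|>\Delta/2$. A union bound over $L+1$ unit intervals finishes the argument.

Let $I_k$ be the channel time that levels 1 and 2 leave unused during cycle $k$.

**Lemma 3.** *For large $N$, a good cycle $k$ has the following properties.*

*(a) No packet is demoted, and level 2 has exactly $n(t)$ channels at its disposal.*

*(b) If it is a fill cycle, then $B_{k+1}\ge B_k-2\Delta$. If also $B_k\ge4\Delta$, then $X\ge N$ throughout the cycle.*

*(c) If it is a hold cycle, then $I_k\ge s_k-8\delta$.*

*Proof.* (a) Level 1 never holds more than $H(t)$ packets, and $H<N$ on $[k-L,k+1]$. So no ordinary packet is demoted in that interval, and level 1 holds exactly $H(t)$ packets during the cycle.

The packets that become late during the cycle belong to batch $k$. Let $v(t)$ be the total rate of the level-2 packets that precede the fresh ones. It is zero in a fill cycle, and $\int_k^{k+1}v\le\eta m$ in a hold cycle. The rate $z$ of a fresh packet satisfies

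$$1-z=\frac{(F-n+v)^+}{F}\le\frac{2\Delta+v}{m/2}.$$

A packet of batch $k$ lost at most $\varepsilon$ units of service before time $k$. When it becomes late, its remaining size is therefore at most $\varepsilon+4\Delta/m+2\eta\le3\eta$.

(b) Late packets receive a total rate of at most $(n-F)^+\le2\Delta$. Their work thus stays at least $B_k-2\Delta$. If this is at least $2\Delta$, then at least $2\Delta$ late packets are present, because each has size at most one. Level 2 then holds at least $F+2\Delta\ge n$ packets.

(c) The packets that are late at time $k$ have total work at most $\eta m$, and each has at most $3\eta$. While any of them remain, either they occupy all $n\ge m/2$ channels or each is served at rate one. The first situation lasts at most $2\eta$ in total, and the second at most $3\eta$.

Hence level 2 holds only fresh packets from $k+5\eta$ to $k+1-\varepsilon$. During that time at least $n-F\ge s_k-2\delta$ channels are unused. Since $2\delta<a\le s_k\le\Delta$,

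$$I_k\ge(1-6\eta)(s_k-2\delta)\ge s_k-2\delta-6\eta\Delta=s_k-8\delta. \qquad∎$$

### D. Long-Run Behavior

We now show that the backlog almost never runs out, provided the deep lulls alone can absorb more than the spare capacity.

**Lemma 4.** *Assume (14). Suppose that for a fixed $\gamma>0$ and all large $N$,*

$$E\big[(s-8\delta)1\{s\ge a\}\big]\ge\sigma+N^\gamma. \tag{15}$$

*Then the strategy satisfies (13) with*

$$q=\min\Big\{P(s\ge a),\ \frac{\sigma}{a-8\delta}\Big\}+\text{a negligible term}.$$

*Proof.* **Step 1: drift.** Let $W_i$ be the work at level 2 at time $i$. The fresh packets at that time have total work between $(1-\varepsilon)F(i)$ and $F(i)$. So if cycle $i$ is good,

$$|W_i-B_i-m|\le2\varepsilon m. \tag{16}$$

By Lemma 3(a), a good cycle also satisfies $W_{i+1}-W_i=F(i+1)-\int_i^{i+1}n+I_i$. If in addition $B_i\le\eta m$, then it is a hold cycle exactly when $s_i\ge a$. In that case Lemma 3(c) applies, and otherwise $I_i\ge0$. Thus

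$$W_{i+1}-W_i\ \ge\ \xi_i:=F(i+1)-\int_i^{i+1}n(t)\,dt+(s_i-8\delta)1\{s_i\ge a\}. \tag{17}$$

By (15), $E[\xi_i]\ge N^\gamma$.

**Step 2: concentration.** The variable $\xi_i$ depends only on the arrivals in $(i-L,i+1]$. So the $\xi_i$ whose indices agree modulo $L+1$ are independent.

On a good cycle, $|\xi_i|\le3\Delta$. The second moment of $\xi_i$ is polynomially bounded in $N$. By the Cauchy–Schwarz inequality, truncating $\xi_i$ at $\pm3\Delta$ therefore changes its mean by a negligible amount.

Take $d\le N$ consecutive indices, and apply Hoeffding's inequality to the truncated variables in each residue class. The sum over a class falls more than $3\Delta\ell\sqrt d$ below its mean with probability at most $e^{-\ell^2/2}$.

Now fix $k\ge N+2L$ and take a union bound. Outside an event of negligible probability, cycles $k-N,\dots,k$ are all good, and

$$\sum_{i=k-d}^{k-1}\xi_i\ \ge\ \tfrac12N^\gamma d-4\ell^6\sqrt{Nd}\qquad(0\le d\le N). \tag{18}$$

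The right side is always at least $-8\ell^{12}N^{1-\gamma}$, which is $o(\eta m)$ in absolute value. At $d=N$ it exceeds $3m$.

**Step 3: the backlog persists.** We work on the event just described. Suppose that $B_i\le\eta m$ for all $i\in[k-N,k]$. Then (17) and (18) give $W_k>3m$, which contradicts (16).

So there is a last index $i\in[k-N,k]$ with $B_i>\eta m$. If $i<k$, then cycle $i$ is a fill cycle, and $B_{i+1}\ge\eta m-2\Delta$. Applying (16)–(18) from $i+1$ to $k$ gives

$$B_k\ge\eta m-2\Delta-4\varepsilon m-8\ell^{12}N^{1-\gamma}\ge4\Delta .$$

If $i=k$, then $B_k\ge4\Delta$ holds directly. By Lemma 3(b), for every $t$ in cycle $k$,

$$P(X(t)<N)\le P(\text{cycle }k\text{ is a hold cycle})+\text{a negligible term}. \tag{19}$$

A hold cycle requires $s_k\ge a$. This proves the first bound on $q$.

**Step 4: accounting.** For an integer $T$, the sum $\sum_{k<T}I_k$ equals $NT$, minus the work that has arrived, plus the work that has been demoted, plus the work at levels 1 and 2 at time $T$. The last term has bounded mean by Theorem 1.

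No work is demoted in a good cycle. In any cycle $k$, the demoted work is at most $L$ times the number of arrivals in $(k-1,k+1]$. For $k\ge2L$, its mean is therefore negligible by Cauchy–Schwarz. Hence the long-run average of $E[I_k]$ is at most $\sigma$ plus a negligible term.

On the other hand, $I_k\ge a-8\delta$ in every good hold cycle. The long-run average probability of a hold cycle is thus at most $\sigma/(a-8\delta)$ plus a negligible term. With (19), this proves the second bound. ∎

## VI. Sharpness of the Law

**Theorem 2.** *As $N\to\infty$,*

$$\sup_{0<\rho\le N-1}\frac{\Lambda(N,\rho)}{K(N,\rho)}\longrightarrow1 .$$

*Along sequences with $0<\rho\le N-1$, both quantities obey (2). The same holds if $K$ is restricted to policies that do not see the future.*

*Proof.* By Theorem 1, $1\le K\le\Lambda$. Every sequence of loads has a subsequence along which $\beta_N$ converges in $[0,\infty]$. So it suffices to prove (2).

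Put

$$d_b=b-E[(\Pi+b-N)^+]=N-\rho-E[(N-b-\Pi)^+].$$

Since $c_b(y)\ge\min(N,y+b)$, the denominator in (8) is at least $d_b$. The numerator is at most $1+b-d_b$. Hence

$$\Lambda\le\frac{b+1}{d_b}\qquad\text{whenever }d_b>0. \tag{20}$$

For the lower bounds in Cases 2 and 3, we combine Lemmas 2 and 4 with $\theta=1/N$ and $\sigma=N-\rho+\theta$. The resulting policy does not see the future. Note that $\sigma\sim N-\rho$, because $N-\rho\ge1$.

**Case 1: $\beta_N\to\infty$.** Take $b=(N-\rho)/2$. Then

$$E[(\Pi+b-N)^+]\le E|\Pi-\rho|\le\sqrt N=o(b),$$

so (20) gives $\Lambda\to1$.

**Case 2: $\beta_N\to\beta\in(0,\infty)$.** The map $y\mapsto E[\zeta\mid\zeta>y]$ is continuous, increases strictly from $0$ to $\infty$, and exceeds $y$. So $\alpha$ exists, is unique, and satisfies $\alpha<\beta$.

Take $b=(\beta-\alpha)\sqrt N$. The central limit theorem and uniform integrability give

$$\frac{d_b}{\sqrt N}\to\beta-\alpha-E[(\zeta-\alpha)^+]=(\beta-\alpha)\,\Phi(\alpha).$$

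By (20), $\limsup\Lambda\le1/\Phi(\alpha)$.

Conversely, fix $\alpha'\in(\alpha,\beta)$ and take $a=(\beta-\alpha')\sqrt N$. Since $m=o(N)$, the variable $s/\sqrt N$ converges in law to $\beta-\zeta$, with bounded second moments. Therefore

$$\frac{E[(s-8\delta)1\{s\ge a\}]-\sigma}{\sqrt N}\to E[(\beta-\zeta)1\{\zeta\le\alpha'\}]-\beta=E[(\zeta-\beta)1\{\zeta>\alpha'\}].$$

This limit is positive because $\alpha'>\alpha$. So (14) holds for a suitable $\kappa$, and (15) holds with $\gamma=1/4$. Since $P(s\ge a)\to\Phi(\alpha')$, we obtain $\liminf K\ge1/\Phi(\alpha')$. Now let $\alpha'\downarrow\alpha$.

**Case 3: $\beta_N\to0$.** Let $x=\sqrt{2N\log(1/\beta_N)}$, and take $b=N-\rho+x\sim x$. The Poisson bound $P(\Pi\le\rho-y)\le e^{-y^2/(2N)}$ gives

$$E[(\rho-x-\Pi)^+]\le\frac Nx\,e^{-x^2/(2N)}=\frac{\sqrt N}{x}(N-\rho)=o(N-\rho).$$

By (20), $\Lambda\le(1+o(1))\,x/(N-\rho)$. This is the last expression in (2).

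Conversely, fix $\gamma\in(0,1/2)$ and take $a=(1-2\gamma)x$. The assumption $\rho\le N-1$ means that $\beta_N\ge N^{-1/2}$. Hence $\sqrt N\ll a\le\sqrt{N\log N}$ and $\sigma=o(a)$, and (14) holds.

In this range, Stirling's formula gives the moderate deviation estimate $\log P(s\ge a)\sim-a^2/(2N)$. For large $N$, then,

$$P(s\ge a)=\beta_N^{(1-2\gamma)^2+o(1)}\ge\beta_N^{1-2\gamma}.$$

It follows that

$$E[(s-8\delta)1\{s\ge a\}]-\sigma\ \ge\ (a-8\delta)\beta_N^{1-2\gamma}-2\beta_N\sqrt N\ \ge\ \sqrt N\,\beta_N^{1-2\gamma}\ \ge\ N^\gamma .$$

So (15) holds. Since $\sigma/a\ge1/N$, Lemma 4 gives $q\le(1+o(1))\sigma/a$. By Lemma 2,

$$K\ge(1-2\gamma-o(1))\,\frac{x}{N-\rho}.$$

Letting $\gamma\downarrow0$ completes the proof. ∎

## VII. Conclusion

For Poisson traffic with finite second moment and $\rho<N$, we replaced the single-channel conservation law by an inequality that holds for every work-conserving policy and is exact for $N=1$. It rests on a processor-sharing system that dominates all such policies and is monotone in its input. For exponential classes, it gives an explicit condition under which a mixed strategy meets given delay requirements.

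A strategy that carries its backlog through the deepest lulls then showed that the factor is asymptotically optimal, over all size distributions and policies, whenever at least one channel is spare. We have not determined $K$ exactly for finite $N\ge2$, its asymptotics for $N-1<\rho<N$, or the worst case within exponential classes of unknown size.
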